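\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\qed}{\hfill $\square$}

\newcommand{\GW}{\mathrm{GW}}
\newcommand{\COOT}{\mathrm{COOT}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\DC}{\mathrm{DC}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\Len}{\mathrm{Len}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bpi}{\boldsymbol\pi}

\title{Factored multi-marginal optimal transport\\ measures Gromov-Wasserstein lengths exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

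\maketitle

\begin{abstract}
The Gromov-Wasserstein (GW) distance compares data that live in different spaces. It is often computed by replacing the copies of its coupling with independent couplings. The resulting factored multi-marginal problem, called CO-Optimal transport (COOT) when there are two factors, agrees with GW when the objective is concave, but can otherwise be smaller by an arbitrarily large factor. In this paper, we prove that this loss disappears along curves. For symmetric $p$-integrable kernels of any order, and any loss which is the $p$-th power of a separable metric with $1\le p<\infty$, every GW-continuous curve has the same length for GW and for the factored problem. When $p>1$, this also holds for the Kullback-Leibler relaxation of the factored problem, at every positive penalty. On metric measure spaces with finite $p$-th moment, we further show that COOT and GW have the same topology, so that GW is exactly the length metric of COOT. No definiteness is assumed: the proof replaces concavity by a necklace-splitting argument. In contrast, each level of a natural semidefinite hierarchy for GW vanishes along some non-constant curve.
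\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two probability distributions through a coupling between them. When the distributions live in different spaces, the Gromov-Wasserstein (GW) distance \citep{Memoli11} looks for the coupling that distorts pairwise distances the least. It is used to match graphs, shapes and embeddings. It also makes the collection of all metric measure spaces a geodesic space, whose curves and gradient flows are actively studied \citep{Sturm23,Zhang24,Bauer26}. The GW objective is quadratic in the coupling, and a common way to handle it is to let the two copies of the coupling differ. This gives CO-Optimal transport (COOT) \citep{Redko20}, which is an ordinary OT problem in each of its two variables. \citet{Tran21} recast COOT as a multi-marginal OT (MMOT) problem whose plan must be a product, allowed any number of factors, and relaxed the product constraint to a Kullback-Leibler penalty. They suggested that a continuous version of their construction could clarify how GW and COOT are related.

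To our knowledge, all previous general identities between the two rest on concavity. They go back to \citet{Konno76}, and were obtained for squared Euclidean distances \citep{Redko20}, for negative definite costs \citep{Sejourne21} and for conditionally negative definite costs \citep{Tran21}. The recent account of \citet{Vayer26} derives the equality from concavity of the objective on the set of couplings, and shows how restrictive this is. For the squared loss, apart from degenerate cases, both similarity matrices must be conditionally semidefinite with the same sign. This excludes general adjacency matrices and shortest-path distances. In the continuous setting, \citet{Chowdhury21} proved that COOT is a geodesic pseudometric on arbitrary rectangular kernels. About its restriction to the square kernels compared by GW, they record the bound $\COOT\le\GW$ and the known case of equality.

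\paragraph{Contributions.} We prove an exact relation that needs no concavity. For symmetric kernels of any order and any metric loss with a finite exponent $p$, the factored problem and GW assign the same length to every GW-continuous curve. For $p>1$, so does the penalized problem of \citet{Tran21}, however small the positive penalty (theorem \ref{thm:main}). Consequently, these relaxations are tight to first order at almost every point of any Lipschitz family of spaces. On metric measure spaces, we prove a comparison inequality with optimal exponents and deduce that GW is the length metric of COOT. We then show what makes the result specific to factored couplings and to curves. The ratio $\GW/\COOT$ is unbounded in every ball, so no local comparison can yield the theorem, and the theorem fails for every level of a natural convex hierarchy.

\section{Preliminary knowledge}

\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$ and $\mathbb Z_n$ for the integers modulo $n$. Measures are Borel probability measures on Polish spaces. The set of couplings of $\mu$ and $\nu$ is $U(\mu,\nu)$, and $\mathrm{KL}$ is the Kullback-Leibler divergence. An exponent $1\le p<\infty$ is fixed throughout, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

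\paragraph{Length of a curve.} Given a nonnegative function $D$ of two arguments and a curve $\gamma=(\cX_t)_{t\in[0,1]}$, we set
\[
\Len_D(\gamma)=\lim\ \sum_{i=1}^N D(\cX_{t_{i-1}},\cX_{t_i})\in[0,\infty],
\]
provided the limit exists as the mesh of the subdivision $0=t_0<\dots<t_N=1$ tends to zero. Suppose that $D$ is a pseudometric for which $\gamma$ is continuous. Then the limit exists, equals the supremum over subdivisions, and is additive over arcs. If it is finite, the length of the arc $[0,t]$ is continuous in $t$. If $\gamma$ is Lipschitz, its length is the integral of its metric speed \citep[Chapter 2]{Burago01}. The \emph{length metric} of $D$ is the infimum of the lengths of the continuous curves joining two given points.

\paragraph{Two classical results.} Let $q$ be a prime, and let $E_{k,q}$ be the join of $k+1$ copies of $\mathbb Z_q$. A point of $E_{k,q}$ is a cutting of a fixed segment into $k+1$ consecutive intervals, each with a label in $\mathbb Z_q$, where the label of an interval of length zero is forgotten. The group $\mathbb Z_q$ acts by adding a constant to all labels. The Borsuk-Ulam theorem extends to this action \citep{Barany81,Dold83}; see \citet[Chapter 6]{Matousek03}.

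\begin{theorem}[Borsuk-Ulam theorem for $\mathbb Z_q$] \label{thm:bu}
Let $W$ be a real representation of $\mathbb Z_q$ of dimension at most $k$, with no nonzero fixed vector. Then every continuous equivariant map $E_{k,q}\to W$ has a zero.
\end{theorem}

The second result is due to \citet{Kirchheim94}, and is only needed for corollary \ref{cor:first}.

\begin{theorem}[Metric differentiability] \label{thm:kirchheim}
Let $f$ be a Lipschitz map from $\mathbb R^n$ to a space with pseudometric $D$. For almost every $\theta$, there is a seminorm $\|\cdot\|_\theta$ such that $D(f(u),f(v))=\|u-v\|_\theta+o(|u-\theta|+|v-\theta|)$ as $u,v\to\theta$.
\end{theorem}

\section{Factored multi-marginal optimal transport along curves}

In this section, we first explain why COOT and GW can disagree. We then define the factored problem and its relaxation for general measures, and state our main results. All proofs are in the Appendix.

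\subsection{Motivation} \label{sec:motivation}

\paragraph{Twisted matchings.} Consider the kernels $(3-\sigma\sigma')/2$ and $(3+\sigma\sigma')/2$ on the uniform space $\{-1,1\}$. The first describes two clusters and the second a bipartite structure. Their GW distance is positive. Their COOT is zero, because one coupling can keep the signs while the other flips them. This is the familiar fact that different graphs can have the same bipartite double cover \citep{Lovasz71}. As we show in section \ref{sec:examples}, the same effect occurs for metric spaces, at every scale and near every space.

\paragraph{Continuous deformations.} Now suppose that a space is deformed in many small steps, and that each step is matched by a pair of couplings. Composing the pairs gives two couplings between the endpoints, which may have drifted far apart. However, when the kernels are symmetric, the two couplings of any step can be exchanged at no cost. We will show that a bounded number of exchanges removes the drift, up to any prescribed accuracy and regardless of the number of steps.

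\subsection{Factored MMOT and its relaxation for general measures}

We fix an integer $M\ge2$, a separable metric space $(Z,\rho)$, a point $z_0\in Z$ and an isometry $\iota$ of $Z$. Kernels with values in a metric space were introduced in this generality, for $M=2$, by \citet{Bauer24}.

\begin{definition}[Symmetric network]
A \underline{symmetric network} is a triple $\cX=(X,\mu,a)$, where $(X,\mu)$ is a Polish probability space and $a:X^M\to Z$ is a Borel map such that $\rho(a,z_0)\in L^p(\mu^{\otimes M})$ and
\[
a(x_2,\dots,x_M,x_1)=\iota\big(a(x_1,\dots,x_M)\big).
\]
\end{definition}

For $Z=\mathbb R$ and $\iota=\mathrm{id}$, this covers symmetric matrices, graphons and weighted uniform hypergraphs. By a \emph{metric measure space}, we mean the case where moreover $M=2$ and $a=d_X$ is a complete metric inducing the topology of $X$. Such a space has a finite $p$-th moment by definition. The isometry $\iota$ accommodates features: for $a(x,x')=(d_X(x,x'),f(x),f(x'))$, it exchanges the last two entries.

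\begin{definition}[Factored MMOT and GW]
Let $\cX=(X,\mu,a)$ and $\cY=(Y,\nu,b)$ be symmetric networks. On $(X\times Y)^M$, consider the cost $C=\rho\big(a(x_1,\dots,x_M),b(y_1,\dots,y_M)\big)^p$. The \underline{distortion} of a tuple $\bpi=(\pi_1,\dots,\pi_M)\in U(\mu,\nu)^M$ is
\[
\dis(\bpi)=\Big(\int C\,d(\pi_1\otimes\dots\otimes\pi_M)\Big)^{1/p}.
\]
We define
\[
\F(\cX,\cY)=\inf_{\bpi}\dis(\bpi),\qquad \GW(\cX,\cY)=\inf_{\pi\in U(\mu,\nu)}\dis(\pi,\dots,\pi),
\]
and we write $\COOT$ for $\F$ when $M=2$.
\end{definition}

\begin{definition}[Relaxed factored MMOT]
For $\varepsilon\ge0$, we define
\[
\DC_\varepsilon(\cX,\cY)^p=\inf_P\ \int C\,dP+\varepsilon\,\mathrm{KL}(P\,|\,P_1\otimes\dots\otimes P_M),
\]
where $P$ ranges over the measures on $(X\times Y)^M$ whose $M$ block marginals $P_m$ belong to $U(\mu,\nu)$. The penalty is omitted when $\varepsilon=0$.
\end{definition}

On finite spaces, $\F^p$ and $\DC_\varepsilon^p$ are the problems F-MMOT and $\text{MMOT-DC}_\varepsilon$ of \citet{Tran21}, with $2M$ marginals grouped in pairs. The definitions give $\DC_\varepsilon\le\F\le\GW$.

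\subsection{Theoretical properties}

Both inequalities can be strict, and by large factors. Our main result is that they become equalities for lengths.

\begin{theorem}[Equality of lengths] \label{thm:main}
Let $M\ge2$ and $1\le p<\infty$, and let $\gamma$ be a $\GW$-continuous curve of symmetric networks.
\begin{enumerate}
\item We have $\Len_{\F}(\gamma)=\Len_{\GW}(\gamma)$, whether these lengths are finite or not.
\item If $p>1$, then for every $\varepsilon>0$, the length $\Len_{\DC_\varepsilon}(\gamma)$ exists and equals $\Len_{\GW}(\gamma)$.
\end{enumerate}
\end{theorem}

The second claim contrasts with the interpolation property of \citet{Tran21}. Between two fixed finite metric spaces, $\DC_\varepsilon$ decreases to $\DC_0$ as $\varepsilon\to0$, and $\DC_0=0$ because the two blocks can be taken equal. Lengths do not interpolate: for $p>1$, they take the GW value as soon as $\varepsilon>0$.

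The theorem has a pointwise counterpart for parametric families. It applies, for example, to the geodesic distances of a smooth family of Riemannian metrics on a compact connected manifold with a fixed measure.

\begin{corollary}[First-order tightness] \label{cor:first}
Let $\theta\mapsto\cX_\theta$ be a family of symmetric networks indexed by an open subset of $\mathbb R^n$ and locally Lipschitz for $\GW$. For almost every $\theta$, as $u,v\to\theta$,
\[
\GW(\cX_u,\cX_v)-\F(\cX_u,\cX_v)=o(|u-\theta|+|v-\theta|).
\]
If $p>1$, the same holds with $\DC_\varepsilon$ in place of $\F$, for every $\varepsilon>0$.
\end{corollary}

\paragraph{GW distance from COOT alone.} For general networks, continuity has to be measured by GW, since a curve could otherwise jump at no cost between the two kernels of section \ref{sec:motivation}. For metric measure spaces, the triangle inequality forbids such jumps. Denote the quantization error by
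\[
Q_n(\cX)=\inf\big\{\|d_X(\cdot,S)\|_{L^p(\mu)}:\ S\subset X,\ 1\le|S|\le n\big\}.
\]

\begin{proposition}[Comparison on metric measure spaces] \label{prop:compare}
For metric measure spaces $\cX,\cY$, all couplings $\pi,\pi'\in U(\mu,\nu)$ and all $n\ge1$,
\begin{equation} \label{eq:compare}
\dis(\pi,\pi)\le(n^{1/p}+2)\,\dis(\pi,\pi')+8\,Q_n(\cX).
\end{equation}
In particular, $\COOT$ and $\GW$ vanish on the same pairs and define the same topology. If $Q_n(\cX)\le An^{-1/d}$ for all $n$, with $A,d>0$, and if $\COOT(\cX,\cY)\le1$, then
\[
\GW(\cX,\cY)\le c\,\COOT(\cX,\cY)^{p/(p+d)},
\]
where $c$ depends only on $A,d,p$.
\end{proposition}

The order $n^{1/p}$ and the exponent $p/(p+d)$ are optimal (section \ref{sec:examples}). Together with theorem \ref{thm:main}, the proposition gives a description of GW that only refers to COOT.

\begin{corollary}[GW is the length metric of COOT] \label{cor:length}
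For all metric measure spaces $\cX,\cY$,
\[
\GW(\cX,\cY)=\inf_\gamma\Len_{\COOT}(\gamma),
\]
where $\gamma$ ranges over the $\COOT$-continuous curves of metric measure spaces from $\cX$ to $\cY$. Moreover, $\COOT$ and $\GW$ induce the same length metric on every class of metric measure spaces.
\end{corollary}

An analogue in matrix analysis is the path inequality of \citet{Bhatia82}, which bounds the matching distance between two spectra by the length of any path of normal matrices joining them.

\section{From factored couplings to a single coupling} \label{sec:rounding}

We now describe the construction behind theorem \ref{thm:main}. It applies to arbitrary tuples of couplings, optimal or not.

\paragraph{Chains.} A \emph{chain} consists of symmetric networks $\cX_i=(X_i,\mu_i,a_i)$ for $0\le i\le N$, and tuples $\bpi^i\in U(\mu_{i-1},\mu_i)^M$ for $i\in[N]$, called its links. For each $m$, let $\mathbb P_m$ be the law of the Markov chain $(\omega_0,\dots,\omega_N)$ in which $(\omega_{i-1},\omega_i)$ has law $\pi^i_m$. The \emph{composition} $\bpi^{i\to j}$ is the tuple whose $m$-th entry is the law of $(\omega_i,\omega_j)$ under $\mathbb P_m$. This entry is affine in each coupling separately. Minkowski's inequality under $\mathbb P_1\otimes\dots\otimes\mathbb P_M$ gives
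\begin{equation} \label{eq:subadd}
\dis(\bpi^{i\to j})\le\dis(\bpi^{i+1})+\dots+\dis(\bpi^j).
\end{equation}

\paragraph{Shifts and mixtures.} We read the indices of a tuple modulo $M$. By symmetry of the kernels, shifting a tuple cyclically does not change its distortion. To control what happens between two shifts, we set
\[
\mix(\bpi)=\max_{\sigma:[M]\to[M]}\dis(\pi_{\sigma(1)},\dots,\pi_{\sigma(M)}).
\]
As $\dis^p$ is multilinear, any tuple whose entries are convex combinations of $\pi_1,\dots,\pi_M$ has distortion at most $\mix(\bpi)$.

For a divisor $r$ of $M$, a tuple is \emph{$r$-periodic} if $\pi_{m+r}=\pi_m$ for all $m$. Let $\F_r$ be the infimum of the distortion over such tuples. Composition preserves periodicity, so $\F_r$ is a pseudometric by \eqref{eq:subadd}. For every divisor $q$ of $r$,
\[
\F=\F_M\le\F_r\le\F_{r/q}\le\F_1=\GW.
\]

\paragraph{Step approximations.} A \emph{$\delta$-approximation} of $\cX$ is a finite Borel partition of $X$ into cells, together with a map $\tilde a:X^M\to Z$ which is constant on products of cells and satisfies $\|\rho(a,\tilde a)\|_{L^p(\mu^{\otimes M})}\le\delta$. One exists for every $\delta>0$. Indeed, $a$ can be approximated by a map with finitely many values, by separability and dominated convergence, and the level sets of that map can be approximated in measure by finite unions of rectangles.

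\paragraph{Splitting the chain.} For $M=2$, we fix $\delta$-approximations of the two endpoints and proceed as follows.
\begin{enumerate}
\item Cut $[0,N]$ into $k+1$ intervals, each labelled \emph{keep} or \emph{swap}. Let $\lambda^i$ be the length of the part of $[i-1,i]$ labelled \emph{swap}.
\item Compose the couplings $(1-\lambda^i)\pi^i_1+\lambda^i\pi^i_2$ into $\Pi_1$, and the couplings $\lambda^i\pi^i_1+(1-\lambda^i)\pi^i_2$ into $\Pi_2$.
\item Choose the cuts and labels so that $\Pi_1$ and $\Pi_2$ give the same mass to each product of cells, and return $\Pi_1$.
\end{enumerate}
Exchanging all labels exchanges $\Pi_1$ and $\Pi_2$. So theorem \ref{thm:bu} makes the last step possible, with a number of cuts that does not depend on $N$. We borrow this use of cuts from \citet{Hobby65} and from the necklace-splitting theorem of \citet{Alon87}. Here the quantities to be balanced are compositions of couplings instead of sums.

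\begin{proposition}[Splitting] \label{prop:split}
Let $r$ divide $M$ and let $q$ be a prime dividing $r$. Suppose that $\cX_0$ and $\cX_N$ have $\delta$-approximations with $K$ and $K'$ cells, and let $k=MKK'$. For every chain from $\cX_0$ to $\cX_N$ with $r$-periodic links,
\begin{equation} \label{eq:split}
\F_{r/q}(\cX_0,\cX_N)\le\sum_{i=1}^N\dis(\bpi^i)+k\max_i\mix(\bpi^i)+4\delta.
\end{equation}
If $M=r=2$ and $X_0,X_N$ are finite, then \eqref{eq:split} also holds with $\delta=0$ and with $k$ equal to the number of positive eigenvalues of the form $\Delta\mapsto\langle C,\Delta\otimes\Delta\rangle$ on matrices with zero row and column sums. Here $C$ is the cost between $\cX_0$ and $\cX_N$.
\end{proposition}

The case $k=0$, $N=1$ of the last claim is the classical equality between COOT and GW for concave objectives. For metric measure spaces, proposition \ref{prop:compare} controls the mixed distortions, and we obtain an error that does not accumulate along the chain.

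\begin{corollary}[Finite chains] \label{cor:chain}
Let $\cX_0,\dots,\cX_N$ be metric measure spaces with $Q_n(\cX_i)\le An^{-1/d}$ for all $n$ and $i$, where $A,d>0$. If $h=\max_i\COOT(\cX_{i-1},\cX_i)\le1$, then
\[
\GW(\cX_0,\cX_N)\le\sum_{i=1}^N\COOT(\cX_{i-1},\cX_i)+c\,h^{\frac{p}{(p+d)(2d+1)}},
\]
where $c$ depends only on $A,d,p$.
\end{corollary}

\paragraph{Removing the twists.} For general networks, a link can have zero distortion and a large mixed distortion. The next result says that a short chain can only be twisted in boundedly many ways, up to a small error. Between two indices with the same twist, the mixed distortion is small.

\begin{proposition}[Untwisting] \label{prop:untwist}
For every symmetric network $\cX_0$ and every $\eta>0$, there is an integer $J$ with the following property. For any chain starting at $\cX_0$ with $\sum_i\dis(\bpi^i)\le\eta$, the indices $0,\dots,N$ can be coloured with $J$ colours so that
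\[
\mix(\bpi^{i\to j})\le(8M+4)\eta\quad\text{whenever $i<j$ have the same colour.}
\]
\end{proposition}

To prove theorem \ref{thm:main}, we use these colours to replace a fine chain by one whose links all have small mixed distortion. We then split it, and repeat for each prime factor of $M$.

\section{Evaluation on examples} \label{sec:examples}

In this section, we use explicit examples to examine how far the statements above can be improved.

\paragraph{No local comparison.} For $n\ge2$, let $\mathcal A_n$ and $\mathcal B_n$ be the uniform spaces on $\{-1,1\}\times[n]$ in which two distinct points with signs $\sigma,\sigma'$ are at distance $(3-\sigma\sigma')/2$ and $(3+\sigma\sigma')/2$, respectively. All nonzero distances are $1$ or $2$, so both are metric spaces.

\begin{proposition}[Unbounded ratio] \label{prop:ratio}
We have
\[
\COOT(\mathcal A_n,\mathcal B_n)^p\le\frac{1+2^p}{2n}\quad\text{and}\quad\GW(\mathcal A_n,\mathcal B_n)^p\ge\frac12-\frac1{2n}.
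\]
Moreover, the ratio $\GW/\COOT$ is unbounded on every $\GW$-ball of positive radius in the space of metric measure spaces.
\end{proposition}

Since $Q_{2n}(\mathcal A_n)=0$, the order $n^{1/p}$ in \eqref{eq:compare} is optimal. Now multiply all distances by $n^{-1/d}$. The resulting spaces satisfy $Q_j\le2^{1+1/d}j^{-1/d}$ for all $j$. Their GW distance is of order $n^{-1/d}$, while their COOT is $O(n^{-1/d-1/p})$. So the exponent $p/(p+d)$ is optimal too.

\paragraph{The exponent $p=1$.} The restriction in the second part of theorem \ref{thm:main} is necessary.

\begin{proposition}[Failure of the relaxed problem for $p=1$] \label{prop:pone}
Let $p=1$. For $t\in[0,1/4]$, let $\cX_t$ consist of three points at mutual distance $1$, with masses $(\frac12-t,t,\frac12)$. This curve is $\GW$-continuous and has positive $\GW$-length, but $\DC_\varepsilon(\cX_s,\cX_t)\le(2\log2)\,\varepsilon\,|t-s|$.
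\end{proposition}

\paragraph{Convex relaxations.} One may ask whether every reasonable lower bound of GW has the same lengths. We compare with semidefinite relaxations, of the kind proposed by \citet{Chen24} and \citet{TranSoh25}. For metric measure spaces and $k\ge2$, let $\CR_k(\cX,\cY)$ be the infimum of $\|d_X(x_1,x_2)-d_Y(y_1,y_2)\|_p$ over all exchangeable random sequences $z_j=(x_j,y_j)$, $j\in[k]$, such that
\begin{enumerate}
\item $x_k$ has law $\mu$ and is independent of $(z_1,\dots,z_{k-1})$, and the same holds for $y_k$ and $\nu$;
\item $\mathbb E[f(z_I,z_H)f(z_{I'},z_H)]\ge0$ for all disjoint lists of indices $I,I',H$ with $|I|=|I'|$, and all bounded real Borel functions $f$.
\end{enumerate}
These constraints are convex in the joint law, and $\pi^{\otimes k}$ satisfies them for every coupling $\pi$. Hence $\CR_k\le\GW$.

\begin{proposition}[Convex relaxations miss entire curves] \label{prop:convex}
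For every $k\ge2$, there is a $\GW$-Lipschitz curve $(\cX_t)_{t\in[0,1/2]}$ of compact metric measure spaces such that $\GW(\cX_0,\cX_t)>0$ for all $t>0$, and $\CR_k(\cX_s,\cX_t)=0$ for all $s,t$.
\end{proposition}

The example is a version, over the circle group, of the construction of \citet{Cai92}. The positivity argument is that of \citet{Grigoriev01} and \citet{Schoenebeck08}.

\section{Discussion and conclusion}

For symmetric kernels and metric losses, factoring the coupling can change the GW distance by any factor, but it does not change the length of any GW-continuous curve. For $p>1$, neither does replacing the factorization by a positive Kullback-Leibler penalty. On metric measure spaces, this identifies GW as the length metric of COOT, and so gives the continuous setting proposed by \citet{Tran21} an exact relation between the two. Our results concern optimal values and the existence of couplings. They do not make the non-convex factored problem easier to solve, and we do not give an efficient method for finding the cuts. We also do not know the best exponent in corollary \ref{cor:chain}. The case $p=\infty$ and the unbalanced problem of \citet{Sejourne21}, where the same relaxation is used, are not treated here.

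\begin{thebibliography}{99}
\small

\bibitem[Alon(1987)]{Alon87} N.~Alon. Splitting necklaces. \emph{Advances in Mathematics}, 63, 1987.

\bibitem[B\'ar\'any et~al.(1981)]{Barany81} I.~B\'ar\'any, S.~B. Shlosman, and A.~Sz\H{u}cs. On a topological generalization of a theorem of Tverberg. \emph{Journal of the London Mathematical Society}, 23, 1981.

\bibitem[Bauer et~al.(2024)]{Bauer24} M.~Bauer, F.~M\'emoli, T.~Needham, and M.~Nishino. The Z-Gromov-Wasserstein distance. arXiv:2408.08233, 2024.

\bibitem[Bauer et~al.(2026)]{Bauer26} M.~Bauer, F.~M\'emoli, T.~Needham, and M.~Nishino. Metric geometry of Lebesgue, Wasserstein, and Gromov-Wasserstein spaces: submetries, curvature, and geodesics. arXiv:2608.11680, 2026.

\bibitem[Bhatia(1982)]{Bhatia82} R.~Bhatia. Analysis of spectral variation and some inequalities. \emph{Transactions of the AMS}, 272, 1982.

\bibitem[Burago et~al.(2001)]{Burago01} D.~Burago, Y.~Burago, and S.~Ivanov. \emph{A Course in Metric Geometry}. AMS, 2001.

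\bibitem[Cai et~al.(1992)]{Cai92} J.-Y. Cai, M.~F\"urer, and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12, 1992.

\bibitem[Chen et~al.(2024)]{Chen24} J.~Chen, B.~T. Nguyen, S.~H. Koh, and Y.~S. Soh. Semidefinite relaxations of the Gromov-Wasserstein distance. In \emph{NeurIPS}, 2024.

\bibitem[Chowdhury et~al.(2021)]{Chowdhury21} S.~Chowdhury, T.~Needham, E.~Semrad, B.~Wang, and Y.~Zhou. Hypergraph co-optimal transport: metric and categorical properties. arXiv:2112.03904, 2021.

\bibitem[Dold(1983)]{Dold83} A.~Dold. Simple proofs of some Borsuk-Ulam results. \emph{Contemporary Mathematics}, 19, 1983.

\bibitem[Grigoriev(2001)]{Grigoriev01} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoretical Computer Science}, 259, 2001.

\bibitem[Hobby and Rice(1965)]{Hobby65} C.~R. Hobby and J.~R. Rice. A moment problem in $L_1$ approximation. \emph{Proceedings of the AMS}, 16, 1965.

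\bibitem[Kirchheim(1994)]{Kirchheim94} B.~Kirchheim. Rectifiable metric spaces: local structure and regularity of the Hausdorff measure. \emph{Proceedings of the AMS}, 121, 1994.

\bibitem[Konno(1976)]{Konno76} H.~Konno. Maximization of a convex quadratic function under linear constraints. \emph{Mathematical Programming}, 11, 1976.

\bibitem[Lov\'asz(1971)]{Lovasz71} L.~Lov\'asz. On the cancellation law among finite relational structures. \emph{Periodica Mathematica Hungarica}, 1, 1971.

\bibitem[Matou\v{s}ek(2003)]{Matousek03} J.~Matou\v{s}ek. \emph{Using the Borsuk-Ulam Theorem}. Springer, 2003.

\bibitem[M\'emoli(2011)]{Memoli11} F.~M\'emoli. Gromov-Wasserstein distances and the metric approach to object matching. \emph{Foundations of Computational Mathematics}, 11, 2011.

\bibitem[Redko et~al.(2020)]{Redko20} I.~Redko, T.~Vayer, R.~Flamary, and N.~Courty. CO-Optimal transport. In \emph{NeurIPS}, 2020.

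\bibitem[Schoenebeck(2008)]{Schoenebeck08} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In \emph{FOCS}, 2008.

\bibitem[S\'ejourn\'e et~al.(2021)]{Sejourne21} T.~S\'ejourn\'e, F.-X. Vialard, and G.~Peyr\'e. The unbalanced Gromov Wasserstein distance: conic formulation and relaxation. In \emph{NeurIPS}, 2021.

\bibitem[Sturm(2023)]{Sturm23} K.-T. Sturm. The space of spaces: curvature bounds and gradient flows on the space of metric measure spaces. \emph{Memoirs of the AMS}, 290, 2023.

\bibitem[H.~A. Tran et~al.(2025)]{TranSoh25} H.~A. Tran, B.~T. Nguyen, and Y.~S. Soh. Sum-of-squares hierarchy for the Gromov Wasserstein problem. Preprint, 2025.

\bibitem[Tran et~al.(2021)]{Tran21} Q.~H. Tran, H.~Janati, I.~Redko, R.~Flamary, and N.~Courty. Factored couplings in multi-marginal optimal transport via difference of convex programming. arXiv:2110.00629, 2021.

\bibitem[Vayer(2026)]{Vayer26} T.~Vayer. On sparsity, extremal structure, and monotonicity properties of Wasserstein and Gromov-Wasserstein optimal transport plans. arXiv:2602.16265, 2026.

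\bibitem[Zhang et~al.(2024)]{Zhang24} Z.~Zhang, Z.~Goldfeld, K.~Greenewald, Y.~Mroueh, and B.~K. Sriperumbudur. Gradient flows and Riemannian structure in the Gromov-Wasserstein geometry. Preprint, 2024.

\end{thebibliography}

\newpage
\appendix

\section{Appendix}

We first prove the two propositions of section \ref{sec:rounding}, then the main theorem and the remaining statements.

\paragraph{Proof of proposition \ref{prop:split}.} Write $e=r/q$. We view a point $\xi\in E_{k,q}$ as a labelled cutting of $[0,N]$. Let $\lambda^i_g(\xi)$ be the length of the part of $[i-1,i]$ with label $g\in\mathbb Z_q$. These numbers are continuous in $\xi$, and $\sum_g\lambda^i_g=1$. Define new links by
\[
\pi^{i,\xi}_m=\sum_{g\in\mathbb Z_q}\lambda^i_g(\xi)\,\pi^i_{m+ge}.
\]
This is well defined because $\bpi^i$ is $r$-periodic and $qe=r$. The new links are also $r$-periodic. Let $\boldsymbol\Pi^\xi$ be their composition from $0$ to $N$.

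At most $k$ of the intervals $[i-1,i]$ contain a cut in their interior. For these $i$, the new link has distortion at most $\mix(\bpi^i)$. For every other $i$, the new link is a cyclic shift of $\bpi^i$ and has the same distortion. Thus, by \eqref{eq:subadd}, for every $\xi$,
\begin{equation} \label{eq:allcuts}
\dis(\boldsymbol\Pi^\xi)\le\sum_{i=1}^N\dis(\bpi^i)+k\max_i\mix(\bpi^i).
\end{equation}

Let $v_m(\xi)\in\mathbb R^{K\times K'}$ list the masses that $\Pi^\xi_m$ gives to the products of a cell of $X_0$ and a cell of $X_N$. It is a polynomial in the $\lambda^i_g$, hence continuous in $\xi$. Adding $1$ to all labels replaces $\lambda^i_g$ by $\lambda^i_{g-1}$. It therefore replaces $\pi^{i,\xi}_m$ by $\pi^{i,\xi}_{m+e}$, and $v_m$ by $v_{m+e}$. Consider
\[
W=\Big\{(w_m)_{m\in\mathbb Z_r}\in(\mathbb R^{K\times K'})^r:\ \sum_{g\in\mathbb Z_q}w_{m+ge}=0\text{ for all }m\Big\},
\]
on which the generator of $\mathbb Z_q$ acts by $(w_m)\mapsto(w_{m+e})$. A fixed vector satisfies $qw_m=0$ for all $m$, and $\dim W\le rKK'\le k$. The map $\xi\mapsto(v_m(\xi)-v_{m+e}(\xi))_m$ takes values in $W$, and it is continuous and equivariant. By theorem \ref{thm:bu}, there is a point $\xi$ with $v_m(\xi)=v_{m+e}(\xi)$ for all $m$.

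Let $\boldsymbol\Gamma$ be the $e$-periodic tuple with $\Gamma_m=\Pi^\xi_m$ for $m\in[e]$. For every $m$, the couplings $\Gamma_m$ and $\Pi^\xi_m$ give the same mass to each product of cells. So the two tuples have the same distortion when $a_0,a_N$ are replaced by $\tilde a_0,\tilde a_N$. This replacement changes the distortion of any tuple by at most $2\delta$. Hence $\F_e(\cX_0,\cX_N)\le\dis(\boldsymbol\Gamma)\le\dis(\boldsymbol\Pi^\xi)+4\delta$, and \eqref{eq:split} follows from \eqref{eq:allcuts}.

For the last claim, let $W$ be instead the span of the eigenvectors with positive eigenvalue, with $\mathbb Z_2$ acting by a change of sign. Apply theorem \ref{thm:bu} to the orthogonal projection of $\Delta=\Pi^\xi_1-\Pi^\xi_2$ onto $W$. At a zero, we have $\langle C,\Delta\otimes\Delta\rangle\le0$, which reads
\[
\dis(\Pi^\xi_1,\Pi^\xi_1)^p+\dis(\Pi^\xi_2,\Pi^\xi_2)^p\le2\,\dis(\Pi^\xi_1,\Pi^\xi_2)^p.
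\]
Thus $\GW(\cX_0,\cX_N)\le\dis(\boldsymbol\Pi^\xi)$, and we conclude by \eqref{eq:allcuts}. \qed

\paragraph{Proof of proposition \ref{prop:untwist}.} Fix an $\eta$-approximation $\tilde a$ of $\cX_0$, with $K$ cells and finite set of values $V\subset Z$. We show that $J=|V|^{K^MM^M}$ works. For an $M$-tuple of paths $\omega=(\omega^1,\dots,\omega^M)$, write
\[
A_i(\omega)=a_i(\omega^1_i,\dots,\omega^M_i),\qquad\tilde A(\omega)=\tilde a(\omega^1_0,\dots,\omega^M_0).
\]
Let $c(\omega)\in[K]^M$ list the cells of the starting points, so that $\tilde A$ is a function of $c$. By Minkowski's inequality and the assumption on the chain,
\begin{equation} \label{eq:near}
\|\rho(A_i,\tilde A)\|_{L^p(\mathbb P_1\otimes\dots\otimes\mathbb P_M)}\le2\eta\quad\text{for all }i.
\end{equation}

Now fix $i$ and a map $\sigma:[M]\to[M]$. Draw independent pairs $(\omega^m,\bar\omega^m)$, for $m\in[M]$, as follows. The path $\omega^m$ has law $\mathbb P_{\sigma(m)}$, and $\bar\omega^m$ is a conditionally independent copy of it given the cell of its starting point. We claim that
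\begin{equation} \label{eq:resample}
\|\rho(A_i(\omega),A_i(\bar\omega))\|_p\le4M\eta.
\end{equation}
To see this, pass from $\omega$ to $\bar\omega$ by replacing one path at a time. Every $\mathbb P_l$ has marginal $\mu_i$ at time $i$. So, when $\omega^m$ is replaced by $\bar\omega^m$, the other $M-1$ arguments of $a_i$ are independent with law $\mu_i$, and independent of $(\omega^m,\bar\omega^m)$. Also, a simultaneous cyclic shift of the arguments preserves the distance between two values of $a_i$. Therefore, the law of the distance between the old and the new value is unchanged if we put $\omega^m$, respectively $\bar\omega^m$, in position $\sigma(m)$, and fill each other position $l$ with an independent path of law $\mathbb P_l$, the same for both. The two resulting tuples both have law $\mathbb P_1\otimes\dots\otimes\mathbb P_M$, and they have the same value of $\tilde A$. By \eqref{eq:near}, this replacement changes $A_i$ by at most $4\eta$ in $L^p$. Summing over $m$ proves \eqref{eq:resample}.

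Next, let $\hat A_i$ be a point of $V$ nearest to $A_i$, with ties broken by a fixed order. The law of $A_i(\bar\omega)$ is the image of $\mu_i^{\otimes M}$ by $a_i$, whatever $\sigma$ is. As $\tilde A$ takes values in $V$, the bound \eqref{eq:near} gives $\|\rho(A_i(\bar\omega),\hat A_i(\bar\omega))\|_p\le2\eta$. Hence
\[
\|\rho(A_i(\omega),\hat A_i(\bar\omega))\|_p\le(4M+2)\eta.
\]
Conditionally on $c(\omega)=c(\bar\omega)=c$, the tuples $\omega$ and $\bar\omega$ are independent. Let $u_{i,\sigma}(c)$ minimize $\mathbb E[\rho(A_i(\omega),v)^p\mid c]$ over $v\in V$, with an arbitrary choice when $c$ has probability zero. This minimum is at most $\mathbb E[\rho(A_i(\omega),\hat A_i(\bar\omega))^p\mid c]$. We obtain a map $u_{i,\sigma}:[K]^M\to V$ such that
\begin{equation} \label{eq:colour}
\|\rho(A_i,u_{i,\sigma}\circ c)\|_{L^p(\mathbb P_{\sigma(1)}\otimes\dots\otimes\mathbb P_{\sigma(M)})}\le(4M+2)\eta.
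\end{equation}

Give the index $i$ the colour $(u_{i,\sigma})_\sigma$. There are at most $J$ colours. If $i<j$ have the same colour, then by \eqref{eq:colour}, for every $\sigma$,
\[
\dis\big(\pi^{i\to j}_{\sigma(1)},\dots,\pi^{i\to j}_{\sigma(M)}\big)=\|\rho(A_i,A_j)\|_{L^p(\mathbb P_{\sigma(1)}\otimes\dots\otimes\mathbb P_{\sigma(M)})}\le(8M+4)\eta.
\]
This is the claim. \qed

\paragraph{Proof of theorem \ref{thm:main}, first claim.} The curve $\gamma=(\cX_t)_{t\in[0,1]}$ is continuous for every $\F_r$, since $\F_r\le\GW$. Let $r$ divide $M$ and let $q$ be a prime dividing $r$. We will show that
\begin{equation} \label{eq:goal}
\F_{r/q}(\cX_0,\cX_1)\le\ell:=\Len_{\F_r}(\gamma).
\end{equation}
Applying this to the arcs of a subdivision gives $\Len_{\F_{r/q}}(\gamma)\le\Len_{\F_r}(\gamma)$. Removing the prime factors of $M$ one at a time then gives $\Len_{\GW}(\gamma)\le\Len_{\F}(\gamma)$, and the reverse inequality follows from $\F\le\GW$.

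We may assume $\ell<\infty$. Fix $\delta>0$, choose $\delta$-approximations of $\cX_0$ and $\cX_1$, and let $k$ be as in proposition \ref{prop:split}. Next, fix $\eta>0$ and cut the curve into $n$ arcs of $\F_r$-length at most $\eta/2$. Finally, fix $0<\beta<\eta/2$.

Consider one arc, of length $\ell'$. Let $J$ be given by proposition \ref{prop:untwist} for its initial network and for $\eta$. By uniform continuity, the arc has a subdivision $t_0<\dots<t_N$ such that $\GW(\cX_{t_{i-1}},\cX_{t_i})<\beta/J$ for all $i$. Choose $r$-periodic links $\bpi^i$ between consecutive networks with
\[
\sum_i\dis(\bpi^i)\le\ell'+\beta\le\eta,
\]
and colour the indices as in proposition \ref{prop:untwist}.

Set $i_1=0$. Given $i_l$, let $j_l$ be the last index with the colour of $i_l$. Stop if $j_l=N$, and otherwise set $i_{l+1}=j_l+1$. The indices $i_l$ have distinct colours, so there are at most $J$ of them. We build a new chain over the arc, with two kinds of links.
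\begin{itemize}
\item When $i_l<j_l$, we link $i_l$ to $j_l$ by $\bpi^{i_l\to j_l}$. Each such link has mixed distortion at most $(8M+4)\eta$. By \eqref{eq:subadd}, their distortions sum to at most $\ell'+\beta$.
\item We link $j_l$ to $i_{l+1}$ by a constant tuple $(\pi,\dots,\pi)$ of distortion less than $\beta/J$. Its mixed distortion equals its distortion. The distortions of these links sum to at most $\beta$.
\end{itemize}
All these links are $r$-periodic. We concatenate the new chains of the $n$ arcs and apply proposition \ref{prop:split}:
\[
\F_{r/q}(\cX_0,\cX_1)\le\ell+2n\beta+k(8M+4)\eta+4\delta.
\]
Here $n$ does not depend on $\beta$, and $k$ depends on neither $\beta$ nor $\eta$. Letting $\beta$, then $\eta$, then $\delta$ tend to zero proves \eqref{eq:goal}. \qed

\paragraph{Proof of theorem \ref{thm:main}, second claim.} For $\tau>0$, let $\F^\tau$ and $\GW^\tau$ be defined with the metric $\min(\rho,\tau)$ in place of $\rho$. The map $\iota$ is still an isometry, and $\gamma$ is $\GW^\tau$-continuous. We first show that
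\begin{equation} \label{eq:trunc}
\Len_{\F^\tau}(\gamma)=\Len_{\GW^\tau}(\gamma)=\Len_{\GW}(\gamma).
\end{equation}
The first equality is the first claim of the theorem. For the second, as above, it suffices to prove $\GW(\cX_0,\cX_1)\le\ell$ when $\ell:=\Len_{\GW^\tau}(\gamma)$ is finite.

Given $\beta>0$, choose a subdivision and constant tuples between consecutive networks whose truncated distortions $D_i$ satisfy $D_i\le\beta$ and $\sum_iD_i\le\ell+\beta$. Run $M$ independent copies of the corresponding Markov chain, and let $A_i$ be the value of the $i$-th kernel on them. Let $B$ be the event that $\rho(A_{i-1},A_i)>\tau$ for some $i$. By Markov's inequality,
\[
\mathbb P(B)\le\tau^{-p}\sum_iD_i^p\le\tau^{-p}\beta^{p-1}(\ell+\beta),
\]
which tends to zero with $\beta$ because $p>1$. Outside $B$, no increment is truncated. Thus
\[
\GW(\cX_0,\cX_1)\le\|\rho(A_0,A_N)\|_p\le\ell+\beta+\|\rho(A_0,z_0)1_B\|_p+\|\rho(A_N,z_0)1_B\|_p.
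\]
The laws of $A_0$ and $A_N$ do not depend on $\beta$ and have finite $p$-th moments. So the last two terms tend to zero with $\beta$, which proves \eqref{eq:trunc}.

Now let $P$ be admissible for $\DC_\varepsilon$ between two networks, and let $\bar P=P_1\otimes\dots\otimes P_M$. The Gibbs variational inequality and the bound $-\log x\ge1-x$ give
\[
\int C\,dP+\varepsilon\,\mathrm{KL}(P|\bar P)\ge-\varepsilon\log\int e^{-C/\varepsilon}\,d\bar P\ge\int\varepsilon(1-e^{-C/\varepsilon})\,d\bar P.
\]
The last integrand is a concave increasing function of $C$ that vanishes at zero. It is therefore at least $\kappa_\tau^p\min(C,\tau^p)$, where $\kappa_\tau^p=\varepsilon(1-e^{-\tau^p/\varepsilon})/\tau^p$. Hence
\begin{equation} \label{eq:sandwich}
\kappa_\tau\F^\tau\le\DC_\varepsilon\le\GW.
\end{equation}
By \eqref{eq:trunc}, the lower and upper limits of the sums defining $\Len_{\DC_\varepsilon}(\gamma)$ lie between $\kappa_\tau\Len_{\GW}(\gamma)$ and $\Len_{\GW}(\gamma)$. We conclude because $\kappa_\tau\to1$ as $\tau\to0$. \qed

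\paragraph{Proof of corollary \ref{cor:first}.} The statement is local. After composing with the projection onto a small closed ball, we may assume that the family is defined and Lipschitz on $\mathbb R^n$. It is then Lipschitz for $\F$ too. Theorem \ref{thm:kirchheim} gives, for almost every $\theta$, a seminorm $\|\cdot\|_\theta$ for $\GW$ and a seminorm $\|\cdot\|'_\theta$ for $\F$.

Fix a nonzero $w\in\mathbb Q^n$. On each line directed by $w$, the two metric speeds have the same integral over every segment, by theorem \ref{thm:main}. So they agree almost everywhere on that line. By Fubini's theorem, $\|w\|_\theta=\|w\|'_\theta$ for almost every $\theta$. As $\mathbb Q^n$ is countable and dense, the two seminorms coincide for almost every $\theta$. Subtracting the two expansions proves the first claim.

If $p>1$, then by \eqref{eq:trunc} the same argument applies simultaneously to all $\F^\tau$ with $1/\tau\in\mathbb N$. By \eqref{eq:sandwich},
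\[
0\le\GW-\DC_\varepsilon\le(1-\kappa_\tau)\GW+(\GW-\F^\tau).
\]
Evaluate this at $(\cX_u,\cX_v)$ and divide by $|u-\theta|+|v-\theta|$. As $u,v\to\theta$, the upper limit is at most $1-\kappa_\tau$ times the Lipschitz constant. Letting $\tau\to0$ proves the second claim. \qed

\paragraph{Proof of proposition \ref{prop:compare}.} For $z=(x,y)$ and $z'=(x',y')$, write $L(z,z')=|d_X(x,x')-d_Y(y,y')|$. Let $D=\dis(\pi,\pi')$. Take $S\subset X$ with at most $n$ points, and partition $X$ into its Voronoi cells, ignoring those of mass zero.

Draw a cell $B$ with probability $\mu(B)$. Then draw $z$ from $\pi$ and $z'$ from $\pi'$ independently, both conditioned on $B\times Y$. The laws of $z$ and $z'$ are $\pi$ and $\pi'$, and
\[
\|d_X(x,x')\|_p\le2\|d_X(\cdot,S)\|_{L^p(\mu)}.
\]
Take two independent copies $(z_1,z_1')$ and $(z_2,z_2')$, and let $H_j=L(z_j,z_j')$. The triangle inequalities in $X$ and $Y$ give
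\[
L(z_1,z_2)\le L(z_1,z_2')+d_X(x_2,x_2')+d_Y(y_2,y_2')\le H_2+R_2,
\]
where $R_2=L(z_1,z_2')+2d_X(x_2,x_2')$. Similarly, $L(z_1,z_2)\le H_1+R_1$, where $R_1=L(z_2,z_1')+2d_X(x_1,x_1')$. Thus
\[
\dis(\pi,\pi)\le\|\min(H_1,H_2)\|_p+\|R_1\|_p+\|R_2\|_p\le\|\min(H_1,H_2)\|_p+2D+8\|d_X(\cdot,S)\|_{L^p(\mu)}.
\]
For $t>0$, let $m_B=(\pi\otimes\pi')(x\in B,\ x'\in B,\ L>t)$. As $m_B\le\mu(B)^2$, the Cauchy-Schwarz inequality gives
\[
\mathbb P(\min(H_1,H_2)>t)=\Big(\sum_B\frac{m_B}{\mu(B)}\Big)^2\le\Big(\sum_B\sqrt{m_B}\Big)^2\le n\,(\pi\otimes\pi')(L>t).
\]
Integrating against $pt^{p-1}dt$ yields $\|\min(H_1,H_2)\|_p\le n^{1/p}D$. Taking the infimum over $S$ proves \eqref{eq:compare}.

By dominated convergence along a dense sequence of $X$, we have $Q_n(\cX)\to0$. If $\COOT(\cX,\cY_j)\to0$, then \eqref{eq:compare} gives $\limsup_j\GW(\cX,\cY_j)\le8Q_n(\cX)$ for every $n$, so $\GW(\cX,\cY_j)\to0$. With $\COOT\le\GW$, this proves the claims on the zeros and on the topology. For the last claim, let $h=\COOT(\cX,\cY)$. We may assume $h>0$, and we take $n=\lceil h^{-pd/(p+d)}\rceil$. \qed

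\paragraph{Proof of corollary \ref{cor:length}.} By proposition \ref{prop:compare}, $\COOT$ and $\GW$ have the same continuous curves of metric measure spaces. By theorem \ref{thm:main}, these curves have the same lengths. This proves the second claim, and shows that the infimum in the first is at least $\GW(\cX,\cY)$.

For the converse, we use the interpolation of \citet{Sturm23}. Given $\pi\in U(\mu,\nu)$, let $\cX_0=\cX$, $\cX_1=\cY$, and $\cX_t=(X\times Y,\pi,(1-t)d_X+td_Y)$ for $0<t<1$. These are metric measure spaces. The couplings induced by the identity and by the projections give $\GW(\cX_s,\cX_t)\le|t-s|\,\dis(\pi,\pi)$. So this curve is continuous and has length at most $\dis(\pi,\pi)$. It remains to take the infimum over $\pi$. \qed

\paragraph{Proof of corollary \ref{cor:chain}.} If $h=0$, all the GW distances vanish by proposition \ref{prop:compare}. Otherwise, let $\alpha=p/(p+d)$ and $0<\beta\le h$, and choose links with $\dis(\bpi^i)\le\COOT(\cX_{i-1},\cX_i)+\beta$. Apply \eqref{eq:compare} to each link, in both orders, with $n=\lceil h^{-\alpha d}\rceil$. This gives $\mix(\bpi^i)\le c_1h^\alpha$, where $c_1$ depends only on $A,d,p$.

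For any $K\ge1$, each endpoint has a set $S$ of at most $K$ points whose $L^p$ quantization error is at most $2AK^{-1/d}$. Replacing each point by a nearest point of $S$ gives a $\delta$-approximation with $\delta=4AK^{-1/d}$. By proposition \ref{prop:split} with $r=q=2$, and after letting $\beta\to0$,
\[
\GW(\cX_0,\cX_N)\le\sum_i\COOT(\cX_{i-1},\cX_i)+2c_1K^2h^\alpha+16AK^{-1/d}.
\]
We conclude by taking $K=\lceil h^{-\alpha d/(2d+1)}\rceil$. \qed

\paragraph{Proof of proposition \ref{prop:ratio}.} Take the identity as the first coupling and the map $(\sigma,i)\mapsto(-\sigma,i)$ as the second. The distances agree whenever the two points have different indices in $[n]$. Otherwise they differ by $1$ or by $2$, each with probability $1/(2n)$. This proves the bound on COOT.

Now draw two independent pairs from any coupling, with signs $(\sigma,\tau)$ and $(\sigma',\tau')$. The signs $\sigma\tau$ and $\sigma'\tau'$ are independent and have the same law, so $\sigma\sigma'=\tau\tau'$ with probability at least $1/2$. On this event, the two distances differ by at least $1$ unless both vanish. The latter has probability at most $1/(2n)$. This proves the bound on GW.

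Finally, let $\cX$ be a metric measure space and $h>0$. Let $h\mathcal A_n$ denote $\mathcal A_n$ with distances multiplied by $h$, and equip products with the sum metric and the product measure. The spaces $\cX\times h\mathcal A_n$ and $\cX\times h\mathcal B_n$ are within GW distance $2h$ of $\cX$. Their COOT is at most $h\,\COOT(\mathcal A_n,\mathcal B_n)$, which tends to zero. To bound their GW distance from below, define
\[
\Psi(\cX)=\int\exp\big(-d_X(x_1,x_2)-d_X(x_2,x_3)-d_X(x_3,x_1)\big)\,d\mu^{\otimes3}.
\]
This functional is positive, multiplicative on products, and $3$-Lipschitz for GW. For three independent uniform signs, $\sigma_1\sigma_2+\sigma_2\sigma_3+\sigma_3\sigma_1$ equals $3$ with probability $1/4$ and $-1$ otherwise. Hence, as $n\to\infty$,
\[
\Psi(h\mathcal A_n)-\Psi(h\mathcal B_n)\to\frac{e^{-9h/2}}2\Big(\sinh\frac{3h}2-3\sinh\frac h2\Big)=2e^{-9h/2}\sinh^3\frac h2>0.
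\]
So the GW distance between the two products stays bounded away from zero. As $\cX$ and $h$ are arbitrary, the ratio is unbounded in every ball. \qed

\paragraph{Proof of proposition \ref{prop:pone}.} Let $s<t$ and $h=t-s$. Let $\pi$ give the masses $\frac12-t$, $s$, $h$ and $\frac12$ to $(1,1)$, $(2,2)$, $(1,2)$ and $(3,3)$. It is a coupling of the two measures with $\dis(\pi,\pi)\le2h$, so the curve is continuous. The mean distance differs between its endpoints, so its GW-length is positive.

Write $G=\{(1,1),(2,2)\}$. Let $P$ have the following symmetric density with respect to $\pi\otimes\pi$:
\[
\begin{array}{c|ccc}
 & G & (1,2) & (3,3)\\ \hline
G & (1-2h)^{-1} & 0 & 1\\
(1,2) & 0 & 0 & 2\\
(3,3) & 1 & 2 & 1-2h
\end{array}
\]
The three classes have $\pi$-masses $\frac12-h$, $h$ and $\frac12$, so both block marginals of $P$ equal $\pi$. The cost vanishes on the support of $P$. The two nonzero diagonal blocks both have $P$-mass $(1-2h)/4$, and their contributions to the divergence cancel. Therefore $\mathrm{KL}(P|\pi\otimes\pi)=2h\log2$. \qed

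\paragraph{Proof of proposition \ref{prop:convex}.} \emph{The curve.} Let $n=3k+1$ and $\mathbb T=\mathbb R/\mathbb Z$, and write $|\cdot|$ for the distance to zero in $\mathbb T$. Define
\[
X_t=\Big\{(v,u):\ v\in[n],\ u\in\mathbb T^{[n]\setminus\{v\}},\ \sum_wu_w=t\,1_{v=1}\Big\}.
\]
Under $\mu_t$, the index $v$ is uniform and $u$ has the Haar distribution on the corresponding coset. The distance between $(v,u)$ and $(v,u')$ is $\max_w|u_w-u'_w|$. For $v\ne w$, the distance between $(v,u)$ and $(w,u')$ is $1+|u_w+u'_v|$. Distances of the first kind are at most $1/2$. Those of the second kind lie in $[1,3/2]$ and are $1$-Lipschitz in $u$ and in $u'$. So this is a metric, and $\cX_t$ is compact with full support.

Adding $t-s$ to one fixed coordinate of the points with $v=1$ sends $\mu_s$ to $\mu_t$ and changes distances by at most $|t-s|$. Hence the curve is Lipschitz. The space $X_0$ contains $n$ points at mutual distance $1$, namely the points $(v,0)$. Any such family in $X_t$ has the form $(v,u^v)_{v\in[n]}$ with $u^v_w+u^w_v=0$ for all $v\ne w$, and summing over the pairs gives $t=0$. So $X_t$ is not isometric to $X_0$ for $0<t\le1/2$. Compact spaces with full support and at GW distance zero are isometric \citep{Memoli11}, hence $\GW(\cX_0,\cX_t)>0$.

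\emph{A sequence with zero cost.} Fix $s,t$. Consider the torus of arrays $(\varphi_{vw})_{v\ne w}$ with entries in $\mathbb T$ and $\varphi_{wv}=-\varphi_{vw}$. For $S\subsetneq[n]$, let $\Lambda_S$ be the Haar distribution on the coset defined by
\[
\sum_w\varphi_{vw}=(t-s)1_{v=1}\quad\text{for all }v\in S.
\]
Given any $o\notin S$, these equations determine the entries $\varphi_{vo}$ with $v\in S$, and leave the entries of all other unordered pairs independent and uniform. Taking $o\notin S'$ gives the following consistency property: if $S\subset S'\subsetneq[n]$, then the rows indexed by $S$ have the same law under $\Lambda_S$ and $\Lambda_{S'}$.

Draw $x_j=(v_j,u^j)$, for $j\in[k]$, independently from $\mu_s$. Then draw $\varphi$ from $\Lambda_{\{v_1,\dots,v_k\}}$, and set $y_j=(v_j,u^j+\varphi_{v_j\cdot})\in X_t$. The sequence $z_j=(x_j,y_j)$ is exchangeable, and it preserves all distances because $\varphi$ is antisymmetric. By consistency, $x_k$ is independent of $(z_1,\dots,z_{k-1})$. Given the $v_j$ and $\varphi$, the vectors $u^j+\varphi_{v_j\cdot}$ are independent and Haar distributed on their cosets. So the construction is unchanged if we exchange $s$ with $t$, $x$ with $y$, and $\varphi$ with $-\varphi$. Thus $y_k$ has law $\mu_t$ and is also independent of $(z_1,\dots,z_{k-1})$.

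\emph{Positivity.} Condition on $x_H$. For fixed $x_I$, the quantity $f(z_I,z_H)$ is a function of the rows of $\varphi$ indexed by $S=\{v_j:j\in I\cup H\}$. Integrating over the values of $x_I$ that produce a given $S$ yields a bounded function $f_S$ of these rows. By consistency, the conditional expectation in the second constraint equals
\[
\sum_{|S|,|S'|\le k}\int f_Sf_{S'}\,d\Lambda_{S\cup S'}.
\]
Approximate each $f_S$ in $L^2(\Lambda_S)$ by a trigonometric polynomial in the same rows. By consistency again, it suffices to show that the Hermitian matrix
\[
G\big((S,\chi),(S',\chi')\big)=\int\chi\,\overline{\chi'}\,d\Lambda_{S\cup S'}
\]
is positive semidefinite. Here $|S|\le k$, and $\chi$ is a character that depends only on the rows indexed by $S$.

The integral of a character over a coset is zero unless the character is constant on it, in which case it has modulus one. Call two indices of $G$ related in the latter case. Any three of the sets have a union different from $[n]$. So the entries of $G$ between any three indices can be computed under the single measure $\Lambda_{S\cup S'\cup S''}$, under which related characters are almost surely proportional. It follows that the relation is an equivalence, and that $G(\alpha,\alpha')=G(\alpha,\alpha_0)\overline{G(\alpha',\alpha_0)}$ for all $\alpha,\alpha'$ in the class of $\alpha_0$. Hence $G$ is block diagonal, with positive semidefinite blocks of rank one. The sequence is therefore admissible, and $\CR_k(\cX_s,\cX_t)=0$. \qed

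\end{document}
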